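# Worst-case Throughput and End-to-end Delay in Two Hop Relay MANETs with a Shared Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the handshake-based two-hop relay (H2HR) algorithm of Liu, Xu and Jiang, all flows share a relay buffer of size $B$, and nothing stops one flow from filling it. We ask what a flow is guaranteed when the other flows behave arbitrarily, though without knowledge of the future. For an $n$-node network with i.i.d. mobility, we show that every flow is guaranteed the full per-flow capacity of the symmetric network. A Bernoulli flow that uses a fraction $\rho<1$ of this capacity has mean end-to-end delay $O\big(\frac{n}{1-\rho}\log\frac{2}{1-\rho}\big)$ at fixed node density and transmission range, uniformly over $B$ and the other flows. No bound independent of $B$ can improve on this by more than the logarithmic factor. The delay guarantee is sensitive to the coin that H2HR flips between source-to-relay and relay-to-destination transmissions. Any fixed bias toward the former lets on–off traffic force a mean delay $\Omega(nB)$ at any fixed load, when $B$ is large and $n$ is large relative to $B$.

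## I. Introduction

Two-hop relaying gives a mobile ad hoc network (MANET) a constant throughput per flow [1], and its capacity and delay with unlimited buffers are known exactly [2]. Limited buffers reduce this throughput [3]. Liu, Xu and Jiang [4] studied the H2HR algorithm, in which a source hands over a packet only if the relay's shared buffer is not full. They derived the end-to-end delay from a fixed-point equation for the relay-buffer blocking probability (RBP). Related work treats the capacity under a biased coin [5], a general delay framework [6] and limited source buffers [7].

These analyses give every flow the same Bernoulli traffic, and they treat the RBP seen by a source as a constant. They do not say whether a shared buffer protects a flow from the others. Experience with switches suggests that it should not. A few flows can capture a completely shared memory [8], [9], and guarantees are normally obtained from per-flow limits [10] or from a protective service discipline in the sense of Shenker [11]. H2HR has no per-flow limits. One flow can hold a constant fraction of the relay storage, which then takes order $nB$ slots to drain.

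We show that H2HR nevertheless protects both throughput and mean delay. We know of no earlier guarantee for it under arbitrary cross traffic. Our proofs concern the interacting network itself and use no decoupling assumption. The contributions are as follows.

- For every $n$, $B$ and coin, saturated cross traffic is the worst case for throughput (Theorem 1). For the unbiased coin, we also find the exact worst-case throughput under a given volume of cross traffic, and a stability condition for unequal rates (Theorem 2).
- For the unbiased coin and a Bernoulli flow at any rate below capacity, we bound the mean end-to-end delay in terms of the load, independently of $B$ (Theorem 3). If the coin favors delivery, the bound covers at least all rates below half of capacity.
- For large $B$ and sufficiently large $n$, the delay guarantee fails if the coin favors source-to-relay transmission. With the unbiased coin and load above $1/2$, it does not extend to any higher moment (Theorem 4).

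Section II gives the model. Section III analyzes the relay buffer, and Section IV the delay. Section V evaluates the bounds and Section VI concludes.

## II. Preliminaries

### A. System Models

*Network model:* As in [4], an even number $n\ge 6$ of nodes choose independent uniform positions among $m\times m$ cells in each slot. Group-based scheduling activates $K$ cells with disjoint transmission ranges.

*Buffer constraint:* Nodes are paired, and each node sends one flow to its partner. A node has an unlimited local queue and a relay buffer of size $B\ge1$. Put $N=n-2$. Each flow has $N$ relays, and each relay buffer is shared by $N$ flows. The packets of one flow leave a queue in order of arrival. All queues start empty.

*Traffic model:* One flow is *tagged*. Its source is *ready* whenever its local queue is nonempty. Every other source is ready or not in slot $t$ according to an arbitrary rule, which may depend on the whole past. We call these rules the *cross traffic*. They include arbitrary arrival processes, as well as sources that pause.

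Let $\mathcal F_t$ be the history at the start of slot $t$, including which sources are ready. The positions and scheduling choices of slot $t$ are independent of $\mathcal F_t$.

### B. Handshake-Based Two Hop Relay Routing Algorithm

An active cell schedules a source-to-destination (s-d) transmission if a pair of partners is available. Otherwise it picks a random transmitter and receiver and flips a coin. With probability $\alpha\in(0,1)$ it offers a source-to-relay (s-r) transmission, which takes place if the source is ready and the relay is not full. Otherwise it offers a relay-to-destination (r-d) transmission, which takes place if the relay has a packet for the receiver. H2HR is the case $\alpha=1/2$, and general $\alpha$ is from [5].

Let $p$ be the probability that an active cell has an eligible pair of nodes, and let $q<p$ be the probability that it has an eligible pair of partners. For a given flow and a given one of its relays, the s-d, s-r and r-d opportunities have probabilities
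$$s=p_{sd}=\frac{Kq}{n},\qquad a=\frac{p_{sr}}N=\frac{\alpha K(p-q)}{nN},\qquad b=\frac{p_{rd}}N=\frac{(1-\alpha)K(p-q)}{nN}.$$

A node takes part in at most one opportunity per slot, so $s\le1/2$ and $b\le 1/N$. A randomly chosen eligible pair consists of partners with probability $1/(n-1)$. Hence $q\ge p/(n-1)$, which gives
$$s\ge a+b. \tag{1}$$
When the density $n/m^2$, the range, the guard factor and $\alpha$ are fixed, each of $s,a,b$ is $\Theta(1/n)$. We call this the *fixed-density regime*.

### C. Basic Definitions

For a process $Y$, let $Y'$ denote its value in the next slot, and put
$$\mathcal LY=\mathbb E\{Y'-Y\mid\mathcal F_t\},\qquad \langle Y\rangle=\frac1T\sum_{t<T}\mathbb E\{Y_t\}.$$
We repeatedly use that $\langle\mathcal LY\rangle\ge0$ if $Y\ge0$ and $Y_0=0$.

**Service rate:** Let $F_r$ indicate that relay $r$ is full. Sums over $r$ run over the relays of the tagged flow. Given $\mathcal F_t$, the tagged source gets a usable opportunity with probability
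$$\mu_s=s+a\sum_r(1-F_r). \tag{2}$$

**Rate stability:** A queue is rate stable if its length is $o(t)$ almost surely. An arrival process has rate $\lambda$ if it brings $\lambda t+o(t)$ packets in $t$ slots almost surely.

**Delay:** In Section IV, a tagged packet arrives in each slot with probability $\lambda>0$, independently of $\mathcal F_t$, and can be sent from the next slot on. Let $Q$ and $X$ count the tagged packets in the local queue and in the relays. In accordance with Little's theorem, the mean end-to-end delay is
$$\mathbf D=\limsup_{T\to\infty}\,\langle Q+X\rangle/\lambda.$$

## III. Analysis for the Shared Relay Buffer

Fix a relay. Let $x_j$ be its number of packets of flow $j$, let $|x|=\sum_jx_j$, and let $F=1_{\{|x|=B\}}$.

### A. The Worst Cross Traffic for Throughput

Under *saturation* all sources are always ready. Then $x$ is a reversible chain with stationary weights $(a/b)^{|x|}$, as in [9]. Each flow has throughput
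$$\mu_{\rm sat}=s+aN(1-\pi_B),\qquad \pi_B=\frac{\mathrm C_B(a/b)^B}{\sum_{k=0}^B\mathrm C_k(a/b)^k},\qquad \mathrm C_k=\binom{N-1+k}{k}. \tag{3}$$
This is the capacity formula of [5]. For H2HR it equals $p_{sd}+p_{sr}B/(N+B)$. A relay delivers at rate at most $bB$, so
$$\mu_{\rm sat}\le s+\min\{aN,bB\}. \tag{4}$$

Let $U_L(x)$ be the expected number of slots, among the next $L$, in which a saturated relay started at $x$ is not full. Let $x^j$ be $x$ with one more packet of flow $j$. We claim that
$$U_L(x^j)\le U_L(x)\qquad\text{for }|x|<B. \tag{5}$$
Since $aNU_L$ is the expected number of admissions, it suffices to compare admissions. We use an extra-customer coupling, in the spirit of monotonicity proofs for closed queueing networks [12].

Split the buffer into a base of size $B-1$, started at $x$, and one extra place. The extra place is filled only by an s-r opportunity that finds the base full. When it holds a packet of flow $k$, it is emptied only by an r-d opportunity for $k$ that finds no such packet in the base. The total content then follows the saturated dynamics, and the base evolves on its own.

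Run the systems started at $x$ and $x^j$ with the same base. The flow labels of the s-r opportunities that find the base full do not affect the base. We may therefore give the $i$th packet entering the extra place the same independent uniform label in both systems. Each filling or emptying time is then the same nondecreasing function of the preceding one in both systems. The system whose extra place starts vacant thus makes at least as many admissions. This proves (5).

Under general cross traffic, an unused opportunity leaves the relay at $x$ instead of $x^j$. By (5) and induction on $L$, the conditional expected number of non-full slots among the next $L$ is at least $U_L(x)$. Moreover, $U_L(x)/L\to1-\pi_B$ uniformly in $x$.

Fix $\eta>0$ and cut time into sufficiently long blocks of equal length. By (2) and the martingale strong law, almost surely every interval $[t_1,t)\subset[0,T]$ contains at least $(\mu_{\rm sat}-\eta)(t-t_1)-o(T)$ usable opportunities. For arrivals of rate at most $\mu_{\rm sat}$, take $t_1$ to be the last time the local queue was empty. This gives $Q_T\le\eta T+o(T)$. Since $\eta$ is arbitrary, we obtain the following.

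**Theorem 1.** *For all $n,B,\alpha$ and all cross traffic, an always-ready tagged flow has throughput at least $\mu_{\rm sat}$, with equality under saturation. The tagged local queue is rate stable for every arrival process of rate at most $\mu_{\rm sat}$.*

### B. Some Basic Drifts

Assume $\alpha\le1/2$, that is, $a\le b$. Put
$$M=\frac{aN}{b},\qquad\theta=\frac B{M+B},\qquad\mu=s+aN\theta. \tag{6}$$
For H2HR, $\mu=\mu_{\rm sat}$. In general $aN\theta=aN\cdot bB/(aN+bB)$, so (4) gives $\mu\ge\mu_{\rm sat}/2$.

Write $be_j$ for the conditional probability that a packet of flow $j$ enters the relay. Then
$$0\le e_j\le1-F,\qquad \sum_je_j\le M(1-F).$$
If $x_j>0$, a packet of flow $j$ leaves with probability $b$. Pascal's rule gives
$$\mathcal L\tbinom{x_j}2=b\big[1_{\{x_j>0\}}-(1-e_j)x_j\big], \tag{7}$$
$$\mathcal L\tbinom{x_j+1}2=b\big[e_j-(1-e_j)x_j\big], \tag{8}$$
$$\mathcal L\tbinom{x_j+1}3=b\big[x_j-(1-e_j)\tbinom{x_j+1}2\big]. \tag{9}$$

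Let $G=\sum_j\binom{x_j}2$ and $H=\sum_j\binom{x_j+1}2$, and let $\sigma\le B$ be the number of flows present in the relay. Summing (7)–(9) over $j$ and using $1-e_j\ge F$, we get
$$\mathcal LG\le b(\sigma-BF), \tag{10}$$
$$\mathcal LH\le b\Big(\sum_je_j-BF\Big)\le b(M+B)(1-F-\theta), \tag{11}$$
$$\langle FH\rangle\le\langle|x|\rangle\le B. \tag{12}$$

Inequality (12) is what makes the delay bound independent of $B$. When one flow has captured the buffer, $H$ is of order $B^2$. Such a state can last a long time, but the relay can be both captured and full only in a fraction $O(1/B)$ of the slots.

### C. Unequal Rates

Let $a=b$. Suppose that the tagged flow is always ready and sends through its relays at rate $g=a\sum_r\langle1-F_r\rangle$. Suppose also that cross traffic enters these relays at total mean rate at most $\Lambda$. Averaging the first inequality of (11) and summing over $r$ gives
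$$B(p_{sr}-g)\le g+\Lambda.$$

By (8), this is an equality as $T\to\infty$ in two cases. If the other sources are silent, it holds with $\Lambda=0$. Under saturation, it holds with $\Lambda=(N-1)p_{sr}\theta$. Slow alternation between these two regimes approaches equality at every intermediate value of $\Lambda$.

Next, let every flow $j$ have arrivals of rate $\lambda_j$ and be ready whenever its local queue $Q_j$ is nonempty. Put $Y=\sum_jQ_j$. Packets enter relays only by leaving local queues. So (11) and the martingale strong law give, uniformly over $[t_1,t)\subset[0,T]$,
$$aB\sum_r\sum_{t_1\le\tau<t}F_r(\tau)\le(t-t_1)\sum_j\lambda_j+Y(t_1)-Y(t)+o(T).$$

Let $t$ maximize $Y$ on $[0,T]$. Tag any flow $i$, and let $t_1\le t$ be the last time at which $Q_i=0$. Then (2) yields
$$Q_i(t)\le\Big(\lambda_i+\frac1B\sum_j\lambda_j-p_{sd}-p_{sr}\Big)(t-t_1)+o(T).$$
If the bracket is nonpositive for every $i$, then $Y(t)=o(T)$. We have proved the following.

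**Theorem 2.** *Consider H2HR with any $n$ and $B$.*

*(a) Let $0\le\Lambda\le(N-1)p_{sr}\theta$. Over all cross traffic that enters its relays at total mean rate at most $\Lambda$, the infimum of the throughput of an always-ready flow is*
$$p_{sd}+\frac{Bp_{sr}-\Lambda}{B+1}.$$

*(b) All local queues are rate stable, for arbitrary arrival processes of rates $\lambda_j$, whenever*
$$\max_j\lambda_j+\frac1B\sum_j\lambda_j\le p_{sd}+p_{sr}.$$

## IV. Delay Performance

In Subsections A–D we assume $\alpha\le1/2$. The tagged flow is Bernoulli with rate $\lambda=\rho\mu$, where $0<\rho<1$, and we put $\varepsilon=1-\rho$. The averaged inequalities below hold for every horizon $T$.

### A. Two Auxiliary Bounds

**Lemma 1.** *Let $\xi$ and $\Phi\ge0$ be bounded adapted processes with $\xi\le\kappa F$ and $\xi+\mathcal L\Phi\le-\delta$, where $\kappa,\delta>0$. Define $z_0=0$ and $z'=(z+\xi)^+$. Then $\langle z\rangle\le\kappa\langle F\Phi\rangle/\delta$.*

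*Proof.* The value $z'$ is $\mathcal F_t$-measurable. Also, $(z'^2-z^2)/2\le z'(z'-z)=z'\xi$ and $z'-z\le\kappa F$. Hence
$$\mathcal L\big(z^2/2+z\Phi\big)\le z'(\xi+\mathcal L\Phi)+(z'-z)\Phi\le-\delta z'+\kappa F\Phi.$$
Average this inequality and use $\langle z\rangle\le\langle z'\rangle$. ∎

The second bound is a version of Kingman's quadratic argument [13].

**Lemma 2.** *Let $Y\ge0$ be an adapted integer process with steps in $\{-1,0,1\}$, whose average probability of an upward step is at most $\lambda'$. Let $Z=Y+R$, where $R$ has bounded increments, $R'$ is $\mathcal F_t$-measurable and $Y_0=R_0=0$. Let $\delta>0$, and suppose that in every slot either (i) $\mathcal LZ\le-\delta$, or (ii) $Y=0$ and $R'\le0$. Then*
$$\langle(Z-\delta/2)^+\rangle\le\lambda'/\delta.$$

*Proof.* Let $J=\Pr\{Y'\ne Y\mid\mathcal F_t\}$. Downward steps never outnumber upward steps, so $\langle J\rangle\le2\lambda'$.

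In case (i), $Z'\le(Z-\delta)^++\chi$, where $\chi=Y'-Y-\mathcal LY$ has conditional mean zero and conditional variance at most $J$. In case (ii), $Z'\le Y'\in\{0,1\}$. In both cases,
$$\mathbb E\{(Z'^+)^2\mid\mathcal F_t\}\le((Z-\delta)^+)^2+J\le(Z^+)^2-2\delta(Z-\delta/2)^++J.$$
Averaging proves the claim. ∎

### B. Delay in the Local Queue

For each relay $r$, we track its shortfall in service by a virtual queue $z_r$. Apply Lemma 1 with
$$\xi_r=a(\rho\theta-1+F_r),\qquad\Phi_r=\frac{a\theta}{bB}H_r .$$
By (11), $\mathcal L\Phi_r\le a(1-F_r-\theta)$. We may therefore take $\kappa=a\rho\theta$ and $\delta=a\theta\varepsilon$. By (12),
$$\sum_r\langle z_r\rangle\le\frac{\rho aN\theta}{b\varepsilon}\le\frac\lambda{b\varepsilon}.$$

Let $Z=Q-\sum_rz_r$. When $Q>0$, equation (2) gives
$$\mathcal LZ\le\lambda-\mu_s-\sum_r\xi_r=-s\varepsilon.$$
When $Q=0$, case (ii) of Lemma 2 holds. Since $s\varepsilon/2\le1/4$ and $Q$ is an integer,
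$$\tfrac34Q\le(Z-s\varepsilon/2)^++\sum_rz_r.$$
Lemma 2 and (1) now give
$$\langle Q\rangle\le\frac43\Big(\frac\lambda{s\varepsilon}+\frac\lambda{b\varepsilon}\Big)\le\frac{3\lambda}{b\varepsilon}. \tag{13}$$

### C. Idle Slots of the Source

Under H2HR, the tagged backlog at a relay has no downward drift while the source is busy and the relay is not full. We must therefore show that cross traffic cannot keep the source busy almost all the time. Put
$$I=1_{\{Q=0\}},\qquad\eta=\frac\varepsilon3,\qquad\ell=\Big\lceil\log_2\frac1\eta\Big\rceil\ge2,\qquad\omega=\frac{\varepsilon}{6(5+\ell)}.$$
Define $y_0=0$ and $y'=(y+\omega-I)^+$. This process measures the shortfall of idle slots against the target rate $\omega$.

We first construct, for each relay, a potential $\Psi$ with $0\le\Psi\le H+\ell$ and
$$\mathcal L\Psi\le\begin{cases}b(M+B)\big(1-F-(1-\eta)\theta\big),&I=0,\\ 2bB+\lambda\ell,&I=1.\end{cases} \tag{14}$$

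If $B>M/2$, then $\Psi=H$ works by (11). Otherwise, let $v=B-|x|$ and set
$$g_k=(1-\eta2^k)^+,\qquad\phi(v)=\sum_{k\ge v}g_k\le\ell,\qquad\Psi=G+(1-I)\phi(v).$$
In an idle slot, the second term of $\Psi$ appears only if a packet arrives. Thus (10) gives $\mathcal L\Psi\le bB+\lambda\ell$.

In a busy slot, $\mathcal L\Psi\le\mathcal L(G+\phi(v))$. The value $v$ rises by one with probability $b\sigma$, and falls by one with probability at most $bM(1-F)$. There are two cases.

- If $v=0$, then (10) gives $\mathcal L\Psi\le b(\eta\sigma-B)\le-b(1-\eta)B$.
- If $v\ge1$, then $\mathcal L\Psi\le b[\sigma(1-g_v)+Mg_{v-1}]\le bM$, because $\sigma\le M/2$ and $1-g_v\le2(1-g_{v-1})$.

This proves (14).

Now define new virtual queues $\tilde z_r$ as in Lemma 1, with $\gamma=1-2\varepsilon/3$ and
$$\tilde\Phi_r=\frac{a\theta}{bB}\Psi_r,\qquad\tilde\xi_r=\begin{cases}a(\gamma\theta-1+F_r),&I=0,\\-3a\theta-\mu\ell/N,&I=1.\end{cases}$$
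Since $a\theta/(bB)\le1/N$, inequality (14) gives $\tilde\xi_r+\mathcal L\tilde\Phi_r\le-a\theta\varepsilon/3$. Also $\tilde\xi_r\le a\theta F_r$, and (12) gives $\langle F_r\tilde\Phi_r\rangle\le(1+\ell)a\theta/b$. Hence
$$\sum_r\langle\tilde z_r\rangle\le\frac{3(1+\ell)\mu}{b\varepsilon}. \tag{15}$$

Apply Lemma 2 to $Z=Q+(5+\ell)\mu y-\sum_r\tilde z_r$, with $Y=Q$ and $\delta=\varepsilon\mu/6=(5+\ell)\mu\omega$. Its hypothesis holds in each of the three possible situations.

- In a busy slot, $\mathcal LZ\le\lambda-s-\gamma aN\theta+\delta\le(\rho-\gamma)\mu+\delta=-\delta$.
- In an idle slot with $y'>0$, $\mathcal LZ\le\lambda+3aN\theta+\mu\ell-(5+\ell)\mu+\delta\le-\delta$.
- In an idle slot with $y'=0$, case (ii) holds.

Combining Lemma 2 with (15) and $\mu\ge s\ge b$, we obtain
$$\langle y\rangle\le\frac1{(5+\ell)\mu}\Big(\frac{3(1+\ell)\mu}{b\varepsilon}+\frac6\varepsilon+\frac{\varepsilon\mu}{12}\Big)\le\frac4{b\varepsilon}. \tag{16}$$

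### D. Delay in the Relay Queues

Let $X_r$ be the number of tagged packets at relay $r$, and let $be_r$ be the conditional probability that one more enters. If $X_r>0$, then $\mathcal LX_r=b(e_r-1)\le-bI$. Since $y'-y\ge\omega-I$, Lemma 2 applies to $X_r-by$ with $\delta=b\omega$. It gives
$$\langle(X_r-by-b\omega/2)^+\rangle\le\langle e_r\rangle/\omega.$$
Together with (8) and $e_r\le1$, this yields
$$\langle X_r\rangle\le\langle e_r(X_r+1)\rangle\le\Big(\frac1\omega+2\Big)\langle e_r\rangle+\langle be_ry\rangle. \tag{17}$$

Let $d=(1-I)\mu_s$ be the conditional probability of a departure from the local queue. Then $\sum_rbe_r\le d$ and $\langle d\rangle\le\lambda$. Since $y'\le y+\omega$,
$$\mathcal L(Qy)\le(\lambda-d)y+\omega(Q+\lambda).$$
Averaging, and using (13), (16) and $\omega\le1/42$, gives $\langle dy\rangle\le5\lambda/(b\varepsilon)$. Summing (17) over $r$ therefore gives
$$\langle X\rangle\le\frac{(37+6\ell)\lambda}{b\varepsilon}.$$
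Finally, add (13) and use $\ell<\log_2(1/\varepsilon)+2.6$. This proves our main result.

**Theorem 3.** *Let $\alpha\le1/2$, and let the tagged flow be Bernoulli with rate $\rho\mu$, where $0<\rho<1$ and $\mu$ is given by (6). For H2HR, $\mu$ is the capacity $\mu_{\rm sat}$. For all $n$, all $B$ and all cross traffic,*
$$\mathbf D\le\frac{n-2}{p_{rd}}\cdot\frac{56+6\log_2\frac1{1-\rho}}{1-\rho}.$$
*The mean time in the local queue is at most $3(n-2)/(p_{rd}(1-\rho))$.*

For H2HR with $p_{sd}\le p_{sr}$, no bound independent of $B$ is smaller by more than a factor $O(\log\frac2{1-\rho})$. To see this, silence the other sources, fix $n$ and $\lambda<p_{sd}+p_{sr}$, and let $B\to\infty$. By Theorem 3 the stationary laws are tight, so they converge to that of the network with unlimited buffers. The mean delay of that network, computed as in [2], is $(n-1-\lambda)/(p_{sd}+p_{sr}-\lambda)$. Fatou's lemma gives
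$$\liminf_{B\to\infty}\mathbf D\ge\frac{n-2}{2p_{rd}(1-\rho)},\qquad\text{where }\rho=\frac{\lambda}{p_{sd}+p_{sr}}.$$

### E. Limits of the Guarantee

Fix $\alpha\ge1/2$ and $\rho\in(0,1)$, with $\rho>1/2$ if $\alpha=1/2$. We work in the fixed-density regime, so $s\le\kappa b$ for a constant $\kappa$. Let $\lambda=\rho\mu_{\rm sat}$. We take $B$ large and then let $n\to\infty$, and $o(1)$ refers to this limit. By (3) and (4),
$$(\rho-o(1))bB\le\lambda\le2bB.$$

Consider the walk on $\{0,\dots,B\}$ that steps up with probability $a$ and down with probability $b$, when it can. Its mean time to reach $B$ is at most $\tau$, and its stationary mean distance from $B$ is at most $gB$, where
$$(\tau,g)=\begin{cases}(B^2/b,\ 1/2),&a=b,\\(B/(a-b),\ \rho/2),&a>b.\end{cases}$$
Put $\zeta=(\rho-g)/6>0$.

The cross traffic is as follows. The partner of the tagged source, which uses the same $N$ relays, is always ready. The remaining sources alternate together between an off phase of $T_0=\lceil(B/b+\tau)/\zeta\rceil$ slots and an on phase of $T_1=\lceil\zeta B/b\rceil$ slots. Let $h_r$ be the number of the partner's packets at relay $r$. Expectations below are averaged over cycles.

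*Off phase.* First ignore the tagged packets. The packets of the on–off sources leave a relay in mean time at most $B/b$. After that, $h_r$ follows the walk above. Once it reaches $B$, it dominates a stationary copy driven by the same opportunities. By Markov's inequality, $\mathbb E\{B-h_r\}\le(g+\zeta)B$ at the end of the phase.

A tagged packet stays in a relay for a mean time of at most $B/b\le T_0$, so it meets at most three off phases on average. The mean number $\lambda(T_0+T_1)$ of tagged packets per cycle is bounded as $n\to\infty$. Tagged packets therefore disturb only a fraction $o(1)$ of the relays in an off phase.

*On phase.* The count $h_r$ falls with probability at most $b$ per slot. Throughout the phase, the average of $\mathbb E\{B-h_r\}$ over $r$ is thus at most $(g+2\zeta)B+o(1)$.

Each relay now has $N-2$ ready on–off sources. Their admissions exceed their deliveries by at most $B$, so
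$$a(N-2)\sum_t\mathbb E\{1-F_r\}\le B+b\sum_t\mathbb E\{B-h_r\},$$
where the sums run over the on phase. By (2) and $B\le bT_1/\zeta$, the expected number of usable opportunities of the tagged source in this phase is at most
$$bT_1\big[(g+2\zeta)B+\kappa+1/\zeta+o(1)\big]\le(g+3\zeta)BbT_1 .$$

On average, at least $(\rho-2\zeta)BbT_1$ tagged packets arrive in the on phase before its last $\lceil\zeta T_1\rceil$ slots. Hence, on average, at least $\zeta BbT_1$ of them are still in the local queue when the phase ends. Each of these waits at least $\zeta^2B/b$ slots. They form a fraction at least $\zeta T_1/(2(T_0+T_1))$ of all tagged packets. This fraction is $\Omega(1/B)$ if $a=b$, and $\Omega(1)$ if $a>b$. Since $1/b=\Theta(n)$, we obtain the following.

**Theorem 4.** *In the fixed-density regime, fix $\alpha\ge1/2$ and $\rho\in(0,1)$, with $\rho>1/2$ if $\alpha=1/2$. Let the tagged flow be Bernoulli with rate $\rho\mu_{\rm sat}$. There are constants $c,B_0>0$ such that, for every $B\ge B_0$ and all $n\ge n_0(B)$, some periodic on–off cross traffic has the following effect.*

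*(a) If $\alpha>1/2$, a mean fraction at least $c$ of the tagged packets wait at least $cnB$ slots. Hence $\mathbf D\ge c^2nB$.*

*(b) If $\alpha=1/2$, a mean fraction at least $c/B$ of the tagged packets wait at least $cnB$ slots. Hence, for $k>1$, the $k$th moment of the delay is at least $c^{k+1}n^kB^{k-1}$.*

Recall that $\mu\ge\mu_{\rm sat}/2$ when $\alpha\le1/2$. Theorems 3 and 4 therefore locate the threshold exactly.

**Corollary.** *In the fixed-density regime, fix $\rho\in(0,1/2)$ and let the tagged flow be Bernoulli with rate $\rho\mu_{\rm sat}$. Then $\mathbf D=O(n)$, uniformly over $B$ and the cross traffic, if and only if $\alpha\le1/2$.*

## V. Numerical Results

We evaluate the formulas, without simulation, for the network of [4] with $n=400$, $m=16$, same-cell transmissions and $K=16$. Under H2HR, $p_{sd}\approx1.22\times10^{-4}$ and $p_{sr}=p_{rd}\approx9.20\times10^{-3}$. The last column below is the rate that Theorem 2(b) certifies for one flow when every other flow has rate $\mu_{\rm sat}/2$.

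| $B$ | Rate guaranteed under all cross traffic | Rate certified with the others at half load |
|---|---|---|
| 8 | $3.03\times10^{-4}$ | $1.57\times10^{-3}$ |
| 400 | $4.74\times10^{-3}$ | $6.95\times10^{-3}$ |
| 4000 | $8.49\times10^{-3}$ | $8.90\times10^{-3}$ |

At $\rho=1/2$ and for every $B$, Theorem 3 bounds the mean time in the local queue by $2.6\times10^5$ slots, and the mean end-to-end delay by $5.4\times10^6$ slots. For comparison, the delay with unlimited buffers at the same load is $8.6\times10^4$ slots. We have not optimized the constants.

## VI. Conclusion

Under i.i.d. mobility, H2HR guarantees each flow the capacity of the symmetric network, although it places no limit on any flow's share of a relay buffer. A Bernoulli flow below that capacity also has a mean end-to-end delay bound that, at a given load, depends neither on the other flows nor on the buffer size. This delay guarantee is lost under any fixed bias of the coin toward source-to-relay transmission. We have not determined whether the logarithm in Theorem 3 is necessary, or whether for $\alpha<1/2$ the delay bound extends from $\mu$ all the way to $\mu_{\rm sat}$.
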